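# Lossless demand aggregation for mobile medical units on planar road networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic planning problem for mobile medical units (SPMMU) of Büsing, Comis, Schmidt and Streicher, steerable patients can be assigned to any facility they consider, while unsteerable patients visit the closest operating one. Population cells with identical ordered consideration sets are merged before the model is solved. We determine how far this reduction can be improved on undirected planar road networks with $k\ge4$ facilities and a common tie-breaking rule. Merging leaves $2^{k+O(\log k)}$ demand origins in the worst case, and at least $2^{k-1}$ on a weighted grid. If origins may receive new preference lists, $6\binom k3+2k$ origins suffice to preserve the set of feasible plans. Without a limit on the driving distance, the worst case is exactly $4\binom k3+2$. The worst-case size of a smallest linear formulation with binary and continuous auxiliary variables is $\Theta(k^3)$, as is the worst-case number of origins under budgeted uncertainty. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time preprocessing reaches $O(k^3\log k)$ bits, even if it only preserves whether a cost budget can be met. The cubic lower bounds use demands and session limits that grow with $k$.

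**Keywords:** mobile medical units, demand aggregation, closest assignment, planar graphs, formulation size, kernelization

## 1. Introduction

Rural primary care serves many small settlements from few locations. Mobile medical units (MMUs) can shorten the resulting journeys, but deciding where they should stop requires detailed population data. A planning model therefore starts with far more demand points than facilities, and its size depends on how well these points can be aggregated.

Büsing et al. [1] introduced the *strategic planning problem for MMUs* (SPMMU), in which patients with appointments are steerable and walk-in patients are not. Because of the walk-ins, it matters both which facilities a patient can reach and how they are ordered by distance. Accordingly, the study in [1] merges two population cells only if their consideration sets agree including the order. The number of remaining origins grows with the maximum driving distance, and the authors single out aggregation as a difficulty of their approach.

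This raises a question about the model itself. How many origins are needed to represent an arbitrarily large population without changing the set of feasible plans?

**Contribution.** We answer this question for undirected planar road networks with $k\ge4$ facilities, where ties in distance are broken by one fixed order.

1. The merging rule of [1] can leave $2^{k-1}$ origins, and it never leaves more than $O(k^62^k)$ (Theorem 6).
2. By recombining preference lists, we compute an equivalent instance with at most $6\binom k3+2k$ origins. For unlimited driving distance, $4\binom k3+2$ origins always suffice and are sometimes necessary (Theorems 9 and 12). The new lists need not come from the road network.
3. The SPMMU has a formulation with $O(k^3)$ nonzero coefficients. No linear formulation with binary and continuous auxiliary variables improves on this order in the worst case (Theorems 9 and 12).
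4. Under the budgeted uncertainty sets of [1], the worst-case number of origins is still $\Theta(k^3)$ (Theorem 13).
5. For every $\delta>0$, instances whose numbers have $k^\delta$ bits can be compressed to $O(k^{3+\delta})$ bits in polynomial time. Compression to $O(k^3\log k)$ bits would imply $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 16).

The lower bounds in items 2–5 need only walk-in patients, but use large demands and session limits.

**Outline.** Section 2 reviews related work. Section 3 defines the problem and identifies the data on which feasibility depends. Section 4 analyzes merging, and Section 5 determines the optimal aggregation. Sections 6 and 7 treat uncertain demands and general preprocessing, and Section 8 discusses limitations. Two topological proofs are given in the appendices.

## 2. Literature review

Work on demand aggregation in location science mainly bounds the error caused by moving demand points; see the survey by Francis et al. [2]. We allow no error in the set of feasible plans.

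Walk-in patients form a ranking-based choice model. Falmagne [3] characterized such models, and Fiorini [4] interpreted them as flows on the lattice of subsets. Chambers and Turansick [5] showed that rankings of $k$ alternatives span a space of dimension $(k-2)2^{k-1}+2$, so their description is exponential in general. Khalid and Sturt [6] aggregate the variables of rankings with common initial sets in their exclusion set formulation for assortment optimization. The prefix graph, its path decomposition and the walk-in part of our formulation are adaptations of these ideas. Our concern is their size on road networks and whether any other method can do better.

The number of distance orders of $k$ sites is $O(k^4)$ in the Euclidean plane [7] and $O(k^2)$ on trees [8]. Carbonero et al. [9] study the sphere. For planar graphs, Li and Parter [10] and Fredslund-Hansen et al. [11] bound the number of distance patterns to the vertices of one face in the unweighted case. We allow arbitrary lengths and positions.

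Initial sets of distance orders correspond to cells of higher-order Voronoi diagrams. A cubic total number of cells is known in the Euclidean plane and for abstract Voronoi diagrams [12, 13]. It is also known that three sites in a planar graph have at most two Voronoi vertices; see, e.g., [14]. Our upper bounds build on this theory, and their cubic order is in line with it. To our knowledge, the exact number of origins, the lower bounds for formulations and preprocessing, and the growth rate of distance orders in planar graphs are new.

For the lower bounds, we count sign patterns [15, 16] in the manner of Goldberg and Jerrum [17]. We also use the incompressibility framework of [18, 19] and the hardness of subset sum with fixed weights, which goes back to Lobstein [20].

## 3. Problem definition and formulation

Let $L$ be the potential MMU sites and $P$ the existing practices. We write $F=L\cup P$ and assume $k=|F|\ge4$ throughout. Site $\ell$ has setup cost $c_\ell$ and admits at most $b_\ell$ sessions, each of cost $\hat c$ and capacity $\hat b$. Practice $p$ has capacity $\bar b_p$.

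Every demand origin $v\in V$ has a *list* $\pi_v$, which is a nonempty sequence of distinct facilities. Its entries form the *consideration set* $N(v)$. The origin has steerable demand $d_v$ and walk-in demand $u_v$, with $d_v+u_v>0$. Demands, costs and capacities are nonnegative integers.

A *plan* is an integer vector $m$ with $0\le m_\ell\le b_\ell$ for $\ell\in L$. It operates the facilities $S(m)=P\cup\{\ell:m_\ell>0\}$ and costs $\sum_{\ell:m_\ell>0}(c_\ell+\hat c\,m_\ell)$. It provides the capacities $\mathrm{cap}_m(\ell)=\hat b\,m_\ell$ and $\mathrm{cap}_m(p)=\bar b_p$.

The walk-ins of $v$ visit the first member of $S(m)$ on $\pi_v$. A plan is *feasible* if $S(m)$ meets every consideration set and the steerable demands can be distributed within their consideration sets so that, together with the walk-ins, they exceed no capacity. The SPMMU asks for a cheapest feasible plan.

**Definition 1.** An instance is *planar* if its facilities and origins lie at vertices of a connected undirected planar graph with positive edge lengths, and $\pi_v$ lists the facilities within distance $\Delta\in(0,\infty]$ of $v$ by increasing distance. Ties are broken by one fixed order of $F$.

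The common tie-breaking rule is necessary, since otherwise a star with equal edge lengths would realize all $k!$ orders.

**Definition 2.** Two instances with the same facilities, costs and capacities are *equivalent* if they have the same feasible plans. A *formulation* of an instance is a system of linear inequalities in $x\in\mathbb Z^L$ and in binary and continuous auxiliary variables whose projection onto $x$ is the set of feasible plans. Its *size* is the number of nonzero coefficients, including right-hand sides.

The compact model (Det) of [1] is a formulation in this sense, because its steerable assignment variables may be relaxed.

We write $T+j$ for $T\cup\{j\}$. The *prefix graph* of an instance has a node for every set $T$ that forms an initial segment of some list, including $T=\emptyset$. It has an arc $(T,j)$ from $T$ to $T+j$ whenever $j$ directly follows the initial set $T$ on some list. Let $A$ be its arc set and $\mathcal N$ the family of consideration sets.

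Each list $\pi$ is a path starting at $\emptyset$, with incidence vector $\chi(\pi)$. Let $u(T,j)$ be the total walk-in demand of the origins whose paths use $(T,j)$. Let $d(T)$ be the total steerable demand of the origins with $N(v)=T$. If $S$ is operated, the walk-in load of $j\in S$ is

$$\Lambda(S,j)=\sum_{T\subseteq F\setminus S}u(T,j).\tag{1}$$

**Lemma 3.** *A plan $m$ with $S=S(m)$ is feasible if and only if $S$ meets every member of $\mathcal N$ and*

$$\sum_{T\subseteq K}d(T)+\sum_{j\in K\cap S}\Lambda(S,j)\le\sum_{j\in K}\mathrm{cap}_m(j)\qquad\forall K\subseteq F.\tag{2}$$

*Proof.* The left-hand side counts patients who must be treated in $K$, so (2) is necessary. Conversely, singleton sets $K$ show that the capacities left by the walk-ins are nonnegative. The sets $K=\bigcup_{v\in U}N(v)$ for $U\subseteq V$ then give Hall's condition for the steerable demands. ∎

These are the Benders feasibility cuts of [1], indexed by sets of facilities. They depend on the origins only through $\mathcal N$, $d(T)$ and $u(T,j)$. Lists may therefore be cut and rejoined wherever they have a common initial set.

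**Lemma 4.** *An equivalent instance with at most $|A|$ origins can be computed in polynomial time.*

*Proof.* Add a sink, and join each $T\in\mathcal N$ to it by an arc carrying $\sum_{v:N(v)=T}u_v$. Together with the values $u(T,j)$, this is an integral flow in an acyclic graph. Repeatedly choose a source–sink path with positive flow and subtract its bottleneck value. Each path becomes an origin, with the bottleneck value as its walk-in demand.

For every $T\in\mathcal N$ whose sink arc is unused, add one path through that arc, with no walk-ins. Assign each $d(T)$ to one origin with consideration set $T$. By Lemma 3, the new instance is equivalent.

Each subtracted path has an arc that no later subtracted path uses, and each added path has its own sink arc. The paths are thus linearly independent. By flow conservation, their coordinates in $A$ determine those on the sink arcs. Hence there are at most $|A|$ of them. ∎

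The prefix graph also yields a formulation. For each node $T\ne\emptyset$, fix one entering arc $(T^-,j_T)$. These arcs form a tree rooted at $\emptyset$. With $x$ integral, $y$ binary, $0\le o\le1$ and $z,r\ge0$, minimize $\sum_\ell(c_\ell y_\ell+\hat c\,x_\ell)$ subject to

$$
\text{(Pre)}\qquad
\begin{aligned}
&y_\ell\le x_\ell\le b_\ell y_\ell,\quad y_p=1 &&\ell\in L,\ p\in P,\\
&o_\emptyset=0,\quad o_T=1 &&T\in\mathcal N,\\
&o_T\le o_{T+j},\quad y_j\le o_{T+j}\le o_T+y_j &&(T,j)\in A,\\
&z_T+r_T=d(T)+\sum_{R:R^-=T}r_R &&T\ne\emptyset,\\
&r_T=0&&|T|=1,\\
&\sum_{T:j_T=j}z_T+\sum_{T:(T,j)\in A}u(T,j)(o_{T+j}-o_T)\le \mathrm{cap}_x(j)\quad&&j\in F.
\end{aligned}
$$

**Lemma 5.** *(Pre) is a formulation of size $O(|A|+k)$.*

*Proof.* The vector $y$ encodes $S(x)$. By induction on $|T|$, the variable $o_T$ indicates whether $T$ meets $S(x)$. Thus $o_{T+j}-o_T=1$ exactly if $j$ operates and no member of $T$ does. The second sum in the capacity constraint is therefore the walk-in load.

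The demand $d(T)$ flows towards the root through the variables $r$. It may leave the tree at any node $R$ on the way, to be treated at $j_R$. The facilities encountered are exactly the members of $T$. So $(z,r)$ exists precisely if a fractional assignment exists, and by flow integrality precisely if an integral one exists. Every node, arc and facility contributes $O(1)$ nonzero coefficients. ∎

## 4. Merging of identical lists

The rule of [1] keeps one origin per distinct list. For Euclidean distances this leaves polynomially many origins [7]. Road distances behave differently.

**Theorem 6.** *A planar instance has $O(k^62^k)$ distinct lists. For every $k$, there is a planar instance on a weighted grid with $2^{k-1}$ distinct lists.*

*Proof.* The upper bound is proved in Appendix B. For the lower bound, let $\Delta=\infty$. Enumerate as $\pi_1,\dots,\pi_n$ the $n=2^{k-1}$ orders of $\{1,\dots,k\}$ in which every initial set is an interval. Let $i_t$ be the first entry of $\pi_t$. If $i$ has position $h$ in $\pi_t$, put

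$$p_t(i)=\operatorname{sign}(i-i_t)\,(h-1).$$

Then $p_t$ is increasing, with consecutive differences between $1$ and $k$.

Take a grid with $n$ rows and $k$ columns. In row $t$, the edge between columns $i$ and $i+1$ has length $k^t(p_t(i+1)-p_t(i))$. For fixed $i$, this length is nondecreasing in $t$. All vertical edges have the same length $B$, larger than the sum of all horizontal lengths. Place facility $i$ at $(n,i)$ and origin $t$ at $(t,i_t)$.

A shortest path between them uses exactly $n-t$ vertical edges and so stays in rows $t,\dots,n$. Among these rows, every horizontal step is cheapest in row $t$. The distance is therefore $B(n-t)+k^t|p_t(i)|$, and origin $t$ has list $\pi_t$. ∎

Thus (Det) can have size exponential in $k$ even after merging.

## 5. Optimal aggregation of demand origins

### 5.1. Upper bounds

We first extend the distance orders from the vertices of the network to the whole sphere. The proof of the following lemma is given in Appendix A.

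**Lemma 7.** *The network of a planar instance can be embedded in the sphere together with continuous piecewise linear functions $f_j$, $j\in F$, that have the following properties.*

*(a) At each vertex, the values $f_j$ are distinct and give the distance order of $F$.*

*(b) Each bisector $B_{ab}=\{f_a=f_b\}$ is empty or a simple closed curve.*

*(c) At any point, the ties consist of at most two disjoint pairs or of a single triple.*

*(d) Each triple $a,b,c$ is tied at no more than two points, called junctions. Near a junction, $f_a-f_c$ and $f_b-f_c$ are affine coordinates.*

We use these functions to refine the prefix graph. For $1\le h<k$, let $Z_h$ be the set of points at which the $h$th and $(h+1)$st smallest values coincide. Put $Z_0=Z_k=\emptyset$, and let $Y_j=\bigcup_{i\ne j}B_{ij}$. The *regions* of such a set are the components of its complement.

The digraph $\tilde H$ has a node on level $h$ for each region of $Z_h$. It has an arc labeled $j$ for each region $R$ of $Y_j$. On $R$, the set $T=\{i:f_i<f_j\}$ is constant and $j$ is never tied. Hence $R$ lies in one region of $Z_{|T|}$ and in one region of $Z_{|T|+1}$, and these are the tail and head of the arc.

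The set of the $h$ smallest values is constant on each region of $Z_h$. Thus every source–sink path of $\tilde H$ spells an order of $F$, and each arc determines its pair $(T,j)$. Every point without ties gives such a path. Every node lies on one of these paths, so $\tilde H$ is connected.

**Lemma 8.** *If $\tilde H$ has $\tilde e$ arcs and $\tilde n$ nodes, then*

$$\tilde e\le6\binom k3+2k\qquad\text{and}\qquad\tilde e-\tilde n+2\le4\binom k3+2.$$

*Proof.* Let $J$ be the number of junctions and $t$ the number of triples without a junction. Then $J\le2\binom k3-2t$. Let $J_j$ and $t_j$ be the corresponding numbers for triples containing $j$.

The set $Y_j$ is a plane graph with $J_j$ vertices of degree four and all other vertices of degree two. Two of its curves are disjoint only if their triple has no junction, so it has at most $1+t_j$ components. By Euler's formula, it has at most $J_j+t_j+2$ regions. Summing over $j$ gives

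$$\tilde e\le3J+3t+2k\le6\binom k3+2k.$$

Each junction has degree three in exactly two of the graphs $Z_h$, and all other vertices of these graphs have degree two. A nonempty $Z_h$ with $\nu$ junctions therefore has at least $\nu/2+2$ regions. If $z$ of the sets $Z_1,\dots,Z_{k-1}$ are empty, then

$$\tilde n\ge 2+J+2(k-1)-z=J+2k-z.$$

Consequently,

$$\tilde e-\tilde n+2\le2J+3t+z+2\le4\binom k3+2-t+z.$$

It remains to show $z\le t$. Suppose $Z_h$ is empty for some $1\le h<k$. Then one fixed set of $h$ facilities strictly precedes all others everywhere, and no triple meeting both this set and its complement has a junction. As $k\ge4$, we get $t\ge h(k-h)(k-2)/2\ge k-1\ge z$. ∎

**Theorem 9.** *Let a planar instance be given.*

*(a) An equivalent instance with at most $6\binom k3+2k$ origins and a formulation of size $O(k^3)$ can be computed in polynomial time.*

*(b) If $\Delta=\infty$, there is an equivalent instance with at most $4\binom k3+2$ origins.*

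*Proof.* Every list is an initial segment of the order at a vertex. Each arc of the prefix graph thus comes from an arc of $\tilde H$, and $|A|\le\tilde e$. Part (a) follows from Lemmas 4, 5 and 8.

For (b), route the walk-ins of each origin along its path in $\tilde H$. Decompose this flow into linearly independent paths with integral weights, as in Lemma 4. Since $\tilde H$ is connected, its source–sink flows form a space of dimension $\tilde e-\tilde n+2$, which bounds the number of paths. The resulting origins reproduce all values $u(T,j)$.

The only consideration set is $F$, so any one origin can carry all steerable demand. If there are no walk-ins, a single origin suffices. Lemma 3 gives equivalence. ∎

The algorithm in (a) reads only the lists. The embedding enters only its analysis.

### 5.2. Lower bounds

Put $D=4\binom k3+2$. We show that a planar network can carry $D$ independent walk-in demands.

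**Lemma 10.** *There is a planar instance with $\Delta=\infty$ and $D$ origins whose vectors $\chi(\pi_v)$ are linearly independent and whose lists use every arc $(\emptyset,j)$.*

*Proof.* Place facilities $1,\dots,k$ on the round sphere, with no four in a plane. Their bisectors are distinct great circles, and no point is equidistant from four facilities. Let $U_h$ be the span of the vectors $\chi(\pi)$, where $\pi$ ranges over the distance orders of $1,\dots,h$ at points without ties. Then $\dim U_2=2$.

Let $h\ge3$. Deleting $h$ from an order induces a linear map of $U_h$ onto $U_{h-1}$. It sends the unit vector of $(T,h)$ to zero, and that of $(T,j)$ with $j\ne h$ to the unit vector of $(T\setminus\{h\},j)$.

Fix $j<h$. The $h-2$ bisectors between $j$ and the other facilities $i<h$ cut the bisector of $j$ and $h$ into $2(h-2)$ open segments. On each segment, the set $T$ of facilities closer than $j$ and $h$ is constant. Different segments have different sets $T$, because an intersection of open half-circles is connected.

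Crossing a segment at a generic point swaps $j$ and $h$ and changes nothing else. Hence the kernel contains

$$e_{(T,j)}+e_{(T+j,h)}-e_{(T,h)}-e_{(T+h,j)},$$

where $e$ denotes unit vectors. Over all $j$ and $T$, these are $2(h-1)(h-2)$ vectors. They are independent, since each coordinate $(T,j)$ with $h\notin T+j$ occurs in at most one of them. Therefore

$$\dim U_k\ge2+\sum_{h=3}^k2(h-1)(h-2)=D.$$

Choose a point without ties near each facility. The $k$ resulting vectors are independent because their first arcs differ. Extend them to $D$ independent vectors by choosing further points, and make the chosen points the origins.

Finally, draw a shortest great-circle arc from every origin to every facility. The union, subdivided at endpoints and crossings, is a connected planar graph. With arc lengths as edge lengths, its origin–facility distances are the spherical ones. ∎

All relevant comparisons are strict, so the lengths can be made integral by perturbing and scaling.

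For an integer $M\ge2$ and $u\in\{2,\dots,M\}^D$, let $I(M,u)$ be the instance on this network with walk-in demands $u$, no steerable demands, $P=\emptyset$, $\hat b=1$ and $b_\ell=DM$. The costs are arbitrary. Every load in this instance satisfies $2\le\Lambda(S,j)\le DM$.

A *template with $s$ parameters* is a semialgebraic set $\Theta\subseteq\mathbb R^L\times\mathbb R^s$. It *describes* an instance if there is a $\theta\in\mathbb R^s$ such that a plan $m$ is feasible exactly when $(m,\theta)\in\Theta$. We use the following theorem [15, 16]: for fixed $s$ and fixed degree, $r$ real polynomials in $s$ variables attain $O(r^s)$ sign patterns in $\{-,0,+\}^r$.

**Lemma 11.** *For every finite family of templates with fewer than $D$ parameters each, some $I(M,u)$ is described by none of them.*

*Proof.* For $j\in S\subseteq F$ and $1\le t\le DM$, consider the plan with $t$ sessions at $j$, with $DM$ sessions at every other site of $S$, and with none elsewhere. It is feasible exactly if $t\ge\Lambda(S,j)$.

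For fixed $k$, these are $O(M)$ test plans. Their feasibility determines all loads. By Möbius inversion of (1), the loads determine $\sum_vu_v\chi(\pi_v)$, which determines $u$ by Lemma 10. The test plans therefore have $(M-1)^D$ different feasibility patterns.

For a fixed template, the pattern depends only on the signs of $O(M)$ polynomials of bounded degree in $\theta$. The whole family thus produces $O(M^{D-1})$ patterns, which is too few for large $M$. ∎

**Theorem 12.** *For every $k\ge4$, there is a planar instance with $\Delta=\infty$ and only walk-in demands such that*

*(a) every equivalent instance, planar or not, has at least $4\binom k3+2$ origins, and*

*(b) every formulation has size at least $4\binom k3+2$.*

*Proof.* We first show that an instance $I'$ equivalent to $I(M,u)$ has no steerable demand. The plans operating a single site show that all consideration sets of $I'$ equal $F$ and that both instances have the same total demand.

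Suppose that $I'$ has steerable demand, and take $S=\{i,j\}$. Its two walk-in loads sum to less than the total demand, so without loss of generality $\Lambda'(S,j)\le\Lambda(S,j)-1$. Then the plan with $m_i=DM$ and $m_j=\Lambda(S,j)-1\ge1$ is feasible for $I'$ but not for $I(M,u)$, a contradiction.

There are finitely many ways to choose fewer than $D$ lists. Each choice gives a template whose parameters are the walk-in demands.

Likewise, after deleting empty rows and unused auxiliary variables, formulations of size less than $D$ have finitely many patterns of nonzero entries and variable types. Each pattern gives a template whose parameters are the nonzero entries, since projections of semialgebraic sets are semialgebraic.

Lemma 11, applied to all these templates, proves both claims. ∎

Theorems 9(b) and 12(a) match exactly. For finite $\Delta$, the upper bound exceeds the lower bound by a factor tending to $3/2$.

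## 6. Aggregation under demand uncertainties

In the robust problem of [1], the integral steerable demands $\xi$ and walk-in demands $\eta$ range independently over the nonempty sets given by

$$\alpha_v\le\xi_v\le\beta_v,\quad\sum_v\xi_v\le\Gamma_1,\qquad\qquad\sigma_v\le\eta_v\le\tau_v,\quad\sum_v\eta_v\le\Gamma_2.$$

We assume $\beta_v+\tau_v>0$. A plan must be feasible for every realization, and equivalence now refers to these robust feasible plans. Large budgets give interval uncertainty.

**Theorem 13.** *For every planar instance with budgeted uncertainty, an equivalent instance with the same budgets and at most $12\binom k3+4k$ origins can be computed in polynomial time. Some planar instances require $\binom k3$ origins, even if the budgets may be changed.*

*Proof.* As observed in [1], the largest steerable demand of a set $X\subseteq V$ is $\min\{\beta(X),\Gamma_1-\alpha(V\setminus X)\}$, and the same formula holds for walk-ins with $\sigma,\tau,\Gamma_2$. Substitute these maxima into (2). Robust feasibility then depends only on the budgets, on $\mathcal N$, and on the totals $\alpha(T),\beta(T),\sigma(T,j),\tau(T,j)$.

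Decompose the flows of $\sigma$ and of $\tau-\sigma$ separately, as in Lemma 4. A path of weight $w$ becomes an origin with walk-in interval $[w,w]$ in the first case and $[0,w]$ in the second. Attach each interval $[\alpha(T),\beta(T)]$ to one origin with consideration set $T$, adding an origin if there is none.

All totals are preserved. The first family of paths is linearly independent, and so is the second together with the added paths. There are thus at most $2|A|$ origins, and Lemma 8 gives the upper bound.

For the lower bound, regard $I(M,u)$ as a robust instance with one-point intervals. By the robust version of (2), any $n$ fixed lists define a template with $4n+2$ parameters. If $n<\binom k3$, then $4n+2<D$, and Lemma 11 applies. ∎

## 7. Limits of preprocessing

A preprocessing algorithm need not preserve every plan. A *compression* is a polynomial-time algorithm that maps an instance and a cost budget to a string which determines whether a feasible plan within the budget exists. Recovering the answer from the string may take unlimited time.

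We use the following special case of the complementary witness lemma of Dell and van Melkebeek [19], which builds on Fortnow and Santhanam [18].

**Lemma 14** ([19]). *Let $t$ be a polynomial. Suppose that a polynomial-time algorithm maps any $t(s)$ 3-CNF formulas of length at most $s$ to a string of length $O(t(s)\log t(s))$ which determines whether at least one of them is satisfiable. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

The next lemma is the textbook reduction to subset sum, arranged so that only the target depends on the formula; compare [20].

**Lemma 15.** *Given $s$, one can compute in time polynomial in $s$ a number $Q$ with $O(s^3)$ bits and $O(s^3)$ positive integral base weights of sum less than $Q$ with the following property. Every 3-CNF formula $\varphi$ on $s$ variables has a polynomial-time computable target $g(\varphi)\in[0,Q)$ that is a subset sum of the base weights if and only if $\varphi$ is satisfiable.*

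*Proof.* Use one decimal digit for each variable and one for each possible clause, and let $Q$ be ten to the number of digits. Each literal gives a weight with a $1$ in the digit of its variable and in the digit of every clause containing it. Each possible clause gives two further weights, with values $1$ and $2$ in its digit. No carries can occur.

The target has a $1$ in every variable digit, a $4$ for every clause of $\varphi$, and a $3$ for every other clause. The variable digits force a truth assignment. A target digit $3$ can always be completed, while a $4$ can be completed exactly if the clause has a true literal. ∎

**Theorem 16.** *Fix $\delta>0$. Consider planar instances in which the total demand, all capacities and costs, and the budget have at most $k^\delta$ bits.*

*(a) There is a compression to $O(k^{3+\delta})$ bits.*

*(b) Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, there is no compression to $O(k^3\log k)$ bits, even if $\Delta=\infty$, $P=\emptyset$ and all patients are walk-ins.*

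*Proof.* For (a), output the budget, the facility data and the labeled prefix graph with $\mathcal N$, $d(T)$ and $u(T,j)$.

For (b), fix an integer $c>\max\{3,3/\delta\}$, and put $q=s^c$ and $W=q^2$. We are given $q^3$ formulas $\varphi_{ijh}$ of length at most $s$, where $0\le i,j,h<q$. We store their targets in the walk-in demands of a grid, so that opening three sites reads out one target. Let $\hat b=1$ and $\hat c=0$.

*Hubs.* Take the grid $\{0,\dots,W\}^2$ with unit edge lengths. Attach $3q$ sites, called hubs, by pendant edges:

- $X_i$ at the corner $(0,0)$, with length $2W-2i$;
- $Y_j$ at the corner $(W,0)$, with length $W+2qj+1$;
- $Z_h$ at the corner $(0,W)$, with length $W+2qh+1$.

Among $X_i,Y_j,Z_h$, each of the three corners is closest to its own hub. A grid vertex $(p_1,p_2)$ is closest to $X_i$ exactly if

$$p_1\le i+qj\qquad\text{and}\qquad p_2\le i+qh.\tag{3}$$

*Grid demands.* The upper right corners of the rectangles (3) are distinct for distinct triples. Going through the grid in lexicographic order, we can therefore choose walk-in demands in $\{1,\dots,Q\}$ such that the total demand $R_{ijh}$ of each rectangle satisfies

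$$R_{ijh}\equiv g(\varphi_{ijh})\pmod Q.$$

Let $U\le Q(W+1)^2$ be the total grid demand, and let $n$ be minimal with $2^n>U$.

*Villages.* A village of weight $w$ is a vertex attached to a corner by an edge of length $5W$. It has walk-in demand $w$ and a site with setup cost $w$ and session limit $w$. At $(0,0)$, attach one village for each base weight and one for each of $Q,2Q,\dots,2^{n-1}Q$. At each of $(W,0)$ and $(0,W)$, attach villages of weights $1,2,\dots,2^{n-1}$.

Every hub has setup cost zero, and its session limit is the total village weight at its corner. Let $\Omega$ be the total weight of all villages, so that the total demand is $U+\Omega$. The budget is $U$.

*A satisfiable formula gives a plan.* Suppose that $\varphi_{ijh}$ is satisfiable, and open $X_i,Y_j,Z_h$. By Lemma 15 and binary expansion, $R_{ijh}$ is a subset sum of the village weights at $(0,0)$. The grid demands attracted by $Y_j$ and $Z_h$ are at most $U$, so they are subset sums at their corners. Open the corresponding villages, and run all open sites at their session limits. The cost is $U$.

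Each open village treats its own patients. No other patient goes there, since every grid vertex is within distance $4W$ of $X_i$. Closed villages use the hub at their corner. At each corner, the open villages remove exactly as much demand as the grid contributes. The plan is therefore feasible.

*A plan gives a satisfiable formula.* Consider a feasible plan of cost at most $U$. Its villages have total capacity at most $U$. Among the open hubs at one corner, only the one with the shortest pendant edge receives patients. The hubs thus provide usable capacity at most $\Omega$.

Since the total demand is $U+\Omega$, both bounds are tight. So exactly three hubs $X_i,Y_j,Z_h$ receive patients, and each is filled to its session limit. An open village is filled by its own patients. All other patients must therefore go to the closest of these three hubs.

As $X_i$ is exactly full, the open villages at $(0,0)$ have total weight $R_{ijh}$. Reducing modulo $Q$ shows that $g(\varphi_{ijh})$ is a subset sum of the base weights. Hence $\varphi_{ijh}$ is satisfiable.

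*Size.* The construction takes polynomial time and has $k=3q+O(s^3)=\Theta(q)$ sites. All numbers have $O(s^3)$ bits, which is at most $k^\delta$ for large $s$. A compression to $O(k^3\log k)$ bits would thus satisfy the hypothesis of Lemma 14 with $t(s)=q^3$. ∎

## 8. Discussion and conclusion

On planar road networks, the worst-case size of the model of Büsing et al. can be reduced from exponential to cubic in the number of facilities. The cubic order cannot be improved by another choice of origins or by another linear formulation with binary and continuous auxiliary variables. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, it cannot be improved by any polynomial-time preprocessing either.

The results have several limitations. They concern the worst case for large populations. The instances in [1] have 44 facilities and at most 583 origins, which is already far below our bounds, and we claim no speed-up for them. Recombined origins are computational objects and need not correspond to places. Moreover, Theorem 13 takes the uncertainty intervals as given and does not address how aggregation affects their estimation from data.

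We determined the exact number of origins for deterministic demands and unlimited driving distance. The exact constants for a finite distance limit and for budgeted uncertainty remain open.

## References

[1] C. Büsing, M. Comis, E. Schmidt, M. Streicher. Robust strategic planning for mobile medical units with steerable and unsteerable demands. arXiv:2005.11062, 2020.

[2] R. L. Francis, T. J. Lowe, M. B. Rayco, A. Tamir. Aggregation error for location models: survey and analysis. *Ann. Oper. Res.* 167, 2009.

[3] J.-C. Falmagne. A representation theorem for finite random scale systems. *J. Math. Psych.* 18, 1978.

[4] S. Fiorini. A short proof of a theorem of Falmagne. *J. Math. Psych.* 48, 2004.

[5] C. P. Chambers, C. Turansick. The limits of identification in discrete choice. *Games Econ. Behav.*, 2025.

[6] H. Khalid, B. Sturt. Assortment optimization and the sample average approximation. arXiv:2510.00850, 2025.

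[7] I. J. Good, T. N. Tideman. Stirling numbers and a geometric structure from voting theory. *J. Combin. Theory A* 23, 1977.

[8] M. Skala. Counting distance permutations. *J. Discrete Algorithms* 7, 2009.

[9] A. Carbonero, B. A. Castellano, G. Gordon, C. Kulick, B. Ohlinger, K. Schmitz. Permutations of point sets in $\mathbb R^d$. arXiv:2106.14140, 2021.

[10] J. Li, M. Parter. Planar diameter via metric compression. *STOC*, 2019.

[11] V. Fredslund-Hansen, S. Mozes, O. Weimann. A tight bound for facial distance patterns in planar graphs. arXiv:2608.07187, 2026.

[12] D. T. Lee. On $k$-nearest neighbor Voronoi diagrams in the plane. *IEEE Trans. Comput.* 31, 1982.

[13] C. Bohler, P. Cheilaris, R. Klein, C.-H. Liu, E. Papadopoulou, M. Zavershynskyi. On the complexity of higher order abstract Voronoi diagrams. *Comput. Geom.* 48, 2015.

[14] P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir, O. Weimann. Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time. *SIAM J. Comput.* 50, 2021.

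[15] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[16] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.

[17] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.

[18] L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.* 77, 2011.

[19] H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 2014.

[20] A. Lobstein. The hardness of solving subset sum with preprocessing. *IEEE Trans. Inf. Theory* 36, 1990.

## Appendix A. Proof of Lemma 7

We may assume that the network is simple and has at least four vertices. Let $r_j(x)\in\{1,\dots,k\}$ be the position of $j$ in the distance order at vertex $x$.

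Suppose that $a$ comes first among $S\subseteq F$ at $x$. By the triangle inequality and the common tie-breaking rule, $a$ also comes first among $S$ at every vertex of a shortest path from $x$ to $a$. The vertices at which $a$ comes first among $S$ therefore induce a connected or empty subgraph.

Keep the values $r_j(x)$ and add edges to obtain a triangulation of the sphere. Let $\lambda_x$ be the function that is affine on every triangle, equals $1$ at $x$ and vanishes at all other vertices. For offsets $\varepsilon_j\in(0,1)$, define

$$f_j(p)=\min_x\bigl(\varepsilon_j+r_j(x)-3k\lambda_x(p)\bigr).$$

Some $\lambda_x(p)$ is at least $1/3$, so the minimum is attained only at vertices with $\lambda_x(p)>0$. This gives (a).

*Cells are connected.* For $a\in S\subseteq F$, let $C$ be the open set on which $f_a<f_j$ for all $j\in S\setminus\{a\}$. Take $p\in C$ and a vertex $x$ attaining the minimum in $f_a(p)$. Move $p$ straight to $x$ within a common triangle. Then $\lambda_x$ does not decrease and no other $\lambda_{x'}$ increases. The term of $(a,x)$ thus stays strictly below all terms of the other facilities in $S$, and the segment lies in $C$.

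An edge with both ends in $C$ also lies in $C$, because the minima on it are attained at its ends. The vertices in $C$ induce a connected subgraph, so $C$ is connected or empty.

*General position.* Refine the triangulation so that all functions $f_j-\varepsilon_j$ are affine on each triangle. Consider $\rho\le3$ linearly independent equations of the form $f_a=f_b$. The corresponding differences of the functions $f_j-\varepsilon_j$ define a map to $\mathbb R^\rho$. A simplex on which this map has rank less than $\rho$ has an image of measure zero. For almost all offsets, no such simplex contains a solution. Fix offsets for which this holds for all such systems.

For $\rho=1$, it follows that each bisector is a disjoint union of simple closed polygons. Its complement consists of at most two connected cells, so there is at most one polygon. This is (b). The case $\rho=3$ gives (c), and the case $\rho=2$ gives the local coordinates in (d).

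Finally, suppose that a triple has three junctions. Each of its three cells contains a sector at each junction. Joining the junctions by a tree inside each cell gives a plane graph with a $K_{3,3}$ minor, which is impossible. ∎

## Appendix B. Upper bound in Theorem 6

Lists are initial segments of complete distance orders, so it suffices to count such segments. Move every origin to a new leaf. Move every facility to a new leaf as well, using tiny edge lengths that increase along the tie-breaking order. The orders at the origins are now strict and unchanged.

Perturb the lengths so that shortest paths are unique and no vertex is equidistant from two facilities. Triangulate with edges too long to lie on a shortest path.

Fix three facilities $a,b,c$ and color each vertex by the closest of them. Each color class is spanned by its tree of shortest paths.

*Claim.* There is a subgraph $G_{abc}$, formed by $O(1)$ shortest paths and single edges, such that the interior of each of its faces contains vertices of at most two colors.

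First suppose that some triangle has all three colors. Such a triangle has one edge with end colors $a,b$, while every other triangle has zero or two. So there is a second three-colored triangle. Let $G_{abc}$ consist of these two triangles and the six tree paths from their corners to the facilities.

Contracting the three subtrees leaves two facial triangles on the same three vertices, and all other faces are digons. Thus each face of $G_{abc}$ either has no interior vertex or has only two colors on its boundary. The tree path from an interior vertex reaches the boundary at a vertex of the same color. This proves the claim in the first case.

Now suppose that no triangle has three colors. After renaming, some edge has end colors $a,b$. Following such edges from triangle to triangle gives a simple closed curve that crosses only these edges. It separates color $a$ from color $b$, and by symmetry we may assume that color $c$ lies on the side of $b$.

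Slide the curve onto the ends of color $b$. This gives a closed walk in color $b$ that separates $a$ from $c$ modulo two. Modulo two, the walk is a sum of fundamental cycles of the tree of $b$, so one of these cycles separates $a$ from $c$. Take it as $G_{abc}$. It consists of at most two shortest paths and one edge. One side has no vertex of color $a$, and the other has none of color $c$. The claim follows.

Let $G^*$ be the union of all $G_{abc}$. It consists of $O(k^3)$ shortest paths and single edges. By uniqueness of shortest paths, any two of these pieces intersect in at most two components. Inserting one piece therefore creates $O(k^3)$ faces, and $G^*$ has $O(k^6)$ faces. An origin lies on $G^*$ only if it is an end of a piece, which happens for $O(k^3)$ origins.

Consider the origins inside one face of $G^*$ and any set $S\subseteq F$. At most two members of $S$ come first among $S$ at these origins, since three such members would contradict the claim for their triple. Every initial segment thus has at most two continuations, and the face contributes fewer than $2^{k+1}$ lists. The total is $O(k^62^k)$. ∎
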